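# Identification of *DFA*: one characteristic set for almost all merging orders

Claude

*Autonomous unpublished manuscript*

## Abstract

De la Higuera, Oncina and Vidal showed that every data-independent order of state merging has a polynomial characteristic set, whereas a set serving all orders at once may have to be exponential. We ask how large a set must be to serve *almost all* orders. Over a fixed alphabet, when the next transition is drawn uniformly at random, the worst-case size for targets with $n$ states is $n^{\log_2\log_2 n}$, up to a polynomial factor. When the data may bias each draw by a factor $\theta>1$, it is $n^{(1/2+o(1))\log_c n}$, where $c=\theta/(\theta-1)$. Both results are proved by reading the run of the algorithm as first passage percolation on the target.

**Keywords:** *DFA*, grammatical inference, characteristic sets, random orders.

## Introduction

A state merging algorithm builds a deterministic finite automaton (*DFA*) one transition at a time. It directs the transition to an existing state if the data allow this, and creates a new state otherwise. *RPNI* [OG92] treats the transitions breadth-first. It identifies the target in the sense of Gold [G78]: it succeeds whenever the data include a certain polynomial characteristic set.

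De la Higuera, Oncina and Vidal [HOV96] made the order a parameter. They proved that each data-independent order has its own polynomial characteristic set. They also constructed, from the cycle-free paths of the target, one set that works for all orders, and showed that such a set cannot in general be polynomial. García, Vázquez de Parga, López and Ruiz [GVLR10] later used arbitrary orders to train teams of automata, and gave a polynomial characteristic set for the Blue-Fringe algorithm of [LPP98]. A sufficient condition for polynomial characteristic sets appears in [GLV12].

The exponential lower bound of [HOV96] uses orders that follow one long path and neglect all other transitions. A random order is very unlikely to do so. How much data is needed, then, if a small fraction of the orders may fail? To our knowledge, the known bounds leave everything between polynomial and exponential open. We determine the answer, both for uniform draws and for draws on which the data have a bounded influence.

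| Orders to be served | Worst-case size of the set | Source |
|---|---|---|
| One data-independent order | polynomial | [HOV96] |
| The uniform random order | $n^{\log\log n\pm O(1)}$ | Section 3 |
| Random orders of bias $\theta>1$ | $n^{(1/2\pm o(1))\log_c n}$, $c=\frac{\theta}{\theta-1}$ | Section 4 |
| All orders | exponential | [HOV96] |

Several of our tools are borrowed. The description of random growth by exponential clocks is classical [R73]. Lemma 2 is an exponential-moment version of an argument of Aldous [A16]; for earlier bounds on lattices see Kesten [K93]. Our samples have the form of Chow's test sets [C78], and the sampling of intermediate states in Theorem 2 follows Ullman and Yannakakis [UY91].

## 1) Definitions

The alphabet $\Sigma$ has a fixed number $k\ge2$ of letters, among them $a$ and $b$. The empty string is $\lambda$, and $\log$ means $\log_2$. Implicit constants may depend on $k$ and on the bias $\theta$ defined below, and $n$ is assumed large.

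The *target* $M=(Q,\Sigma,\delta,q_0,F)$ is a minimal complete *DFA* with at most $n$ states. Its *edges* are the pairs $\langle q,x\rangle\in Q\times\Sigma$; such an edge leads from $q$ to $\delta(q,x)$. The *depth* of $M$ is the least $D$ such that every state is reached by a string of length at most $D$.

A *sample* $S$ is a finite set of strings, labelled positive or negative according to $M$. It has $|S|$ strings, and its *size* is their total length. We prove upper bounds on the size and lower bounds on the number of strings.

Let $A$ be an automaton with a partial transition function $\delta_A$. A pair $\langle q,x\rangle$ is *open* if $q$ is a state of $A$ and $\delta_A(q,x)$ is undefined. If $u$ is the longest prefix of a string $uw$ that can be read in $A$, the *position* of that string is $(\delta_A(q_0,u),w)$. We call $A$ *consistent* with $S$ if no positive string has the same position as a negative one.

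**Definition 1** A *random order of bias* $\theta\ge1$ is a rule for drawing an open pair such that, at each draw, the probabilities of any two open pairs are within a factor $\theta$. The probabilities may depend in any way on the sample and on the automata built so far. The order of bias 1 is the *uniform order*.

**Definition 2** A sample $CS$ is *$p$-characteristic* for a random order and a target $M$ if, on every sample $S\supseteq CS$, the algorithm of Section 2 returns an automaton equivalent to $M$ with probability at least $p$.

## 2) The randomised merging algorithm

We study the algorithm *DFAinfer* of [HOV96]. As with the breadth-first and depth-first orders given there, one pair is settled before the next is chosen.

**Algorithm**

    A ← one state q0 and no transition
    While some string of S cannot be read in A do
        draw an open pair <q, x>
        if setting δ_A(q, x) = q' keeps A consistent for some state q'
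            then set δ_A(q, x) to any such q'            {merge}
            else set δ_A(q, x) to a new state            {creation}
    End-while
    Make final the states in which a positive string ends

Consistency is preserved throughout. None of our results depends on how $q'$ is chosen.

The *ideal run* draws pairs by the same rule, settles each of them as in $M$, and continues until all edges of $M$ are built. Any part of $M$ is consistent with $S$, so a correct merge is never refused. The real run therefore follows the ideal one until it halts or makes a wrong merge. After a wrong merge the output cannot be equivalent to $M$, because two strings leading to different states of $M$ lead to the same state of $A$.

A set $U$ of strings *covers* an ideal run if, for each state $q$, some string of $U$ leading to $q$ has its whole path built at the moment $q$ is created. The edge that creates $q$ counts as built.

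Let $W$ be a set of at most $n$ strings, each of length less than $n$, that contains $\lambda$ and separates every two states of $M$. It is obtained by adding shortest separating strings one at a time. Put
$$CS(U)=U\,(\Sigma\cup\{\lambda\})\,W .$$

**Lemma 1** If $S\supseteq CS(U)$ and $U$ covers the ideal run, then the algorithm returns $M$.

**Proof** Suppose the two runs agree so far, and let $\langle q,x\rangle$ be open. Some $u\in U$ leads to $q$ in $A$. The string $ux\in S$ cannot be read, so the algorithm does not halt.

Let $q'\ne\delta(q,x)$ be a state of $A$. Take $u'\in U$ leading to $q'$ in $A$, and $w\in W$ separating $q'$ from $\delta(q,x)$. The merge would give the same position to $uxw$ and $u'w$, whose labels differ, so it is refused.

Hence the runs agree to the end. Every state is then labelled correctly, because $U\subseteq S$. •

### Example 1

Let the target language be $\{a,b\}^j$. An order may build just the path of one string $u$ of length $j$, leaving every other pair open. The only string then leading to the final state is $u$. A set covering all runs thus contains all $2^j$ such strings, which is the obstruction found in [HOV96]. Under a random order the early edges do not stay open for long, and one string can serve many runs. •

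To quantify this we introduce time. Given positive *durations* $\sigma_e$ on the edges, let $T_\sigma(p,q)$ be the least total duration of a path from $p$ to $q$. In the *run with durations* $\sigma$, the state $q$ is created at time $T_\sigma(q_0,q)$, and each edge $e$ leaving $q$ is built $\sigma_e$ later.

Let the $\omega_e$ be independent exponential variables of mean 1. Given a random order of bias $\theta$, assign to the open pairs rates in $[1,\theta]$ proportional to their probabilities, and update the rates after each step. Build $e$ when the integral of its rate, from the time it became open, reaches $\omega_e$. Exponential variables are memoryless, so the next edge is chosen with probability proportional to its rate. Almost surely no two edges are built simultaneously. The ideal run is therefore a run with durations $\sigma$ satisfying
$$\omega_e/\theta\le\sigma_e\le\omega_e\qquad\text{for every edge } e. \tag{1}$$
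For the uniform order, $\sigma=\omega$.

**Lemma 2** Give the edges of a finite directed graph independent exponential durations $\omega$ of mean 1. Let $q$ be reachable from $p$, and put $T=T_\omega(p,q)$ and $d=\mathbf E\,T$. For $y>0$, each of the events
$$\sqrt T\ge\sqrt d+\sqrt y\qquad\text{and}\qquad \sqrt T\le\sqrt d-\sqrt y$$
has probability at most $e^{-y}$. In particular, this holds for a sum of $d$ independent exponential variables of mean 1.

**Proof** Assume $p\ne q$, and start the growth from $p$. When the set of built edges is $B$, let $T_B$ be the time still needed to create $q$, and let $\mu(B)=\mathbf E\,T_B$. The variable $T_B$ is distributed as the distance from the set of created vertices to $q$ under fresh durations. Hence $\mu$ cannot increase when $B$ grows.

Suppose $q$ is not yet created and $j$ edges are open. The next step takes an exponential time of mean $1/j$ and adds an independent uniformly chosen open edge. So the numbers $\Delta_e=\mu(B)-\mu(B+e)$, for $e$ open, are nonnegative and have sum 1.

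We claim that $\mathbf E\,e^{sT_B}\le(1-s)^{-\mu(B)}$ for every real $s<1$. This is clear once $q$ is created. Otherwise, backward induction on $B$ and the inequality $(1-s)^\Delta\le1-s\Delta$ for $0\le\Delta\le1$ give
$$\mathbf E\,e^{sT_B}=\frac1{j-s}\sum_e\mathbf E\,e^{sT_{B+e}}\le\frac{(1-s)^{-\mu(B)}}{j-s}\sum_e(1-s\Delta_e)=(1-s)^{-\mu(B)} .$$
It follows that $\mathbf E\,e^{sT}\le\exp(ds/(1-s))$. For $t>0$, apply Markov's inequality with $s=1-\sqrt{d/t}$. It gives the bound $\exp(-(\sqrt t-\sqrt d)^2)$ for $\Pr(T\ge t)$ if $t\ge d$, and for $\Pr(T\le t)$ if $t\le d$. •

Put $\ell=\ln(6kn^3)$ and $d(p,q)=\mathbf E\,T_\omega(p,q)$. Call $\omega$ *typical* if:

- (i) $\left|\sqrt{T_\omega(p,q)}-\sqrt{d(p,q)}\right|\le\sqrt\ell$ whenever $q$ is reachable from $p$;
- (ii) $\omega_e\le\ell$ for every edge $e$;
- (iii) every cycle-free path of $\omega$-duration $t$ has at most $6kt+\ell$ edges.

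Conditions (i) and (ii) fail with probability at most $2n^2e^{-\ell}$ and $kne^{-\ell}$ respectively. For (iii), the duration $t$ of a given cycle-free path with $j$ edges satisfies
$$\Pr(6kt<j-\ell)\le e^{j-\ell}\,\mathbf E\,e^{-6kt}=e^{j-\ell}(1+6k)^{-j}.$$
There are at most $nk^j$ such paths, and $\sum_{j\ge1}(e/6)^j<1$. So (iii) fails with probability at most $ne^{-\ell}$. Altogether, $\omega$ is typical with probability at least $1-1/(2n)$.

Fix one typical $\omega^*$. For $q$ reachable from $p$, let $\pi(p,q)$ be a shortest path from $p$ to $q$ for $\omega^*$. We identify this path with its label, so that $\pi(p,p)=\lambda$. These paths are chosen before the run. The next lemma shows that they are nevertheless built with little delay.

**Lemma 3** Let $\omega$ be typical and $\sigma\le\omega$. In the run with durations $\sigma$, the path $\pi(p,q)$ is entirely built at most $\left(\sqrt{T_\omega(p,q)}+5\sqrt\ell\right)^2$ after the creation of $p$.

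**Proof** Consider an edge of the path, leaving a state $v$. By (i) for both $\omega$ and $\omega^*$,
$$\sqrt{T_\omega(p,v)}\le\sqrt{T_{\omega^*}(p,v)}+2\sqrt\ell\le\sqrt{T_{\omega^*}(p,q)}+2\sqrt\ell\le\sqrt{T_\omega(p,q)}+4\sqrt\ell .$$
By (ii), the edge is built at most $T_\omega(p,v)+\ell$ after the creation of $p$. •

## 3) The uniform order

If a time $t$ remains before some state is created, Lemma 3 lets us follow a prescribed path to within time about $\sqrt{t\ell}$ of that state. We then repeat the argument. Each repetition costs the choice of one state.

**Theorem 1** Every target with at most $n$ states has a $(1-1/n)$-characteristic set for the uniform order of size $n^{\log\log n+O(1)}$. For targets of depth $D$, the bound improves to
$$n^{\log\log(2+D/\ln n)+O(1)} .$$

**Proof** Let $r=\lceil\log\log(2+D/\ell)\rceil$. Let $U$ consist of all strings
$$\pi(p_0,p_1)\cdots\pi(p_{j-1},p_j)\,y$$
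with $p_0=q_0$, $0\le j\le r$ and $|y|\le1201k\ell$. There are at most $n^{r+O(1)}$ of them, all of polynomial length. Since $\ell\ge\ln n$ and $D<n$, the set $CS(U)$ satisfies both size bounds. By Lemma 1, it suffices to show that $U$ covers the run with durations $\omega$ whenever $\omega$ is typical.

Fix a state $q$ and an $\omega$-shortest path $\gamma$ from $q_0$ to $q$. We choose states $p_0=q_0,p_1,\dots$ along $\gamma$, and write $t_i=T_\omega(p_i,q)$. Thus $q$ is created exactly $t_i$ after $p_i$.

As long as $t_i>200\ell$, let $p_{i+1}$ be the last state of $\gamma$, from $p_i$ onwards, such that
$$\sqrt{T_\omega(p_i,p_{i+1})}\le\sqrt{t_i}-5\sqrt\ell .$$
By Lemma 3, the path $\pi(p_i,p_{i+1})$ is built by the time $q$ is created. We have $p_{i+1}\neq q$, and the next state on $\gamma$ violates the inequality. So (ii) gives
$$t_{i+1}\le t_i-(\sqrt{t_i}-5\sqrt\ell)^2+\ell\le10\sqrt{\ell t_i}.$$

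With $x_i=t_i/(100\ell)$, this reads $x_{i+1}\le\sqrt{x_i}$. Since $d(q_0,q)\le D$, condition (i) gives $t_0\le2D+2\ell$, and hence $x_0\le2+D/\ell$. The construction therefore stops at some $j\le r$, with $t_j\le200\ell$.

By (iii), the part of $\gamma$ from $p_j$ to $q$ has at most $1201k\ell$ edges. It too is built when $q$ is created. Taking its label for $y$ gives the required string of $U$. •

Once its random bits are fixed, the uniform order chooses pairs independently of the data. The proof shows that one set is characteristic, in the usual sense, for all but a fraction $1/n$ of the orders so obtained. The set is polynomial when the depth is $O(\log n)$, which holds for almost all *DFA* [ABP20].

We now show that the exponent $\log\log n$ is necessary. The targets consist of successive races between many parallel paths.

### Example 2

Take $r\ge1$, powers of two $m_1,\dots,m_r\ge2$ and integers $L_1,\dots,L_r\ge2$. Let $m=\max_i m_i$. The *race automaton* has junctions $z_r=q_0,z_{r-1},\dots,z_0$, and is defined as follows.

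- *Block* $i$ starts with a complete binary tree over $\{a,b\}$, with root $z_i$ and $m_i$ leaves.
- From each leaf, a separate path of $L_i$ edges labelled $a$, called a *lane*, leads to $z_{i-1}$. A branch of the tree followed by its lane is a *route*.
- There is a chain of states $z_0=f_{m+1},f_m,\dots,f_0$ with $\delta(f_j,a)=f_{j-1}$. The only final state is $f_0$.
- In each block, the last state before the junction on lane $j$ has an edge labelled $b$ to $f_j$, for $1\le j\le m_i$.
- All other edges go to a rejecting sink.

This automaton has at most $4\sum_i m_iL_i$ states, all reachable. Its language is finite, and every accepted string ends in $a$.

It is also minimal. The sink is the only state accepting nothing. The longest string accepted from $f_j$ has length $j$. From a block state at distance $h$ from $z_0$, it has length $h+m+1$. It remains to separate two states on the same level of one block. A string leading the first to the last state of lane $j$ leads the second to the last state of another lane, and appending $ba^j$ separates them.

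We call the $N=\prod_i m_i$ strings leading from $q_0$ to $z_0$ *access strings*. They all have the same length, so any string has at most one of them as a prefix. •

**Lemma 4** Let the target be a race automaton. Let $S=CS\cup S'$, where every string of $S'$ ends in $b$. If the algorithm succeeds on $S$, then at the creation of $z_0$ in the ideal run, some access string that is a prefix of a string of $CS$ is entirely built.

**Proof** A successful run follows the ideal run and must create $z_0$. Let $\langle q,x\rangle$ be the pair drawn at that step. Setting $\delta_A(q,x)=q_0$ must have been inconsistent.

Suppose no string of $CS$ has a position of the form $(q,xw)$. The new transition then leaves the positions of the strings of $CS$ unchanged. Since the strings of $S'$ are negative, the conflict must be between one of them and a positive string of $CS$. Their last letters differ, so their common position has empty suffix and is $(f_0,\lambda)$. This is impossible, because no transition labelled $b$ enters $f_0$.

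Hence some string of $CS$ has a prefix $ux$ with $u$ leading to $q$ in $A$. This prefix is the required access string. •

**Proposition 1** There is a constant $C$ with the following property. For every large $n$ there is a target with at most $n$ states such that, on every sample $S$, the uniform order succeeds with probability at most
$$1/n+|S|\,n^{\,C-\log\log n}.$$
In particular, every $(2/n)$-characteristic set for this target has at least $n^{\log\log n-C-1}$ strings.

**Proof** Put
$$H=\lceil\log n\rceil,\qquad r=\lfloor\log\log n\rfloor-4,\qquad \alpha_i=2^{i+3}-2i-4,\qquad L_i=2^{\alpha_i}H .$$
Then $\alpha_1=10$ and $\alpha_i=2\alpha_{i-1}+2i$. Moreover $\alpha_r\le\frac12\log n$ and $\sum_{i\le r}\alpha_i\le\log n$.

Let $m_i$ be the largest power of two with $4rm_iL_i\le n$. For large $n$ we have $m_i\ge2$. The race automaton with these parameters has at most $n$ states, and
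$$N\ge\frac1n\left(\frac n{8rH}\right)^r=n^{\log\log n-O(1)} . \tag{2}$$

Let $Y_i$ be the least duration of a route in block $i$. A route has at most $L_i+H$ edges, and $L_i\ge1024H$. By Lemma 2 with $y=2H$, we have $Y_i\le2L_i$ except with probability at most $n^{-2}$. Define
$$s_1=0,\qquad s_i=4L_{i-1}=2^{2-i}\sqrt{L_iH}\quad(i\ge2).$$
Outside an event of probability at most $1/n$, we have $\sum_{j<i}Y_j\le s_i$ for all $i$.

Fix an access string, and let $X_i$ be the duration of its route in block $i$. This route is completed $X_i$ after the creation of $z_i$, whereas $z_0$ is created $\sum_{j\le i}Y_j$ after $z_i$. So, outside the exceptional event, the string can be built when $z_0$ is created only if
$$X_i\le Y_i+s_i\qquad\text{for all } i. \tag{3}$$
These $r$ events concern different blocks and are independent. We claim that
$$\Pr(X_i\le Y_i+s_i)\le\frac2{m_i}\exp\left(5s_i\sqrt{H/L_i}\right). \tag{4}$$

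To prove (4), write $L=L_i$ and $s=s_i$, and note that $s\le\sqrt{LH}$. Let $Z$ be the duration of our lane. It has density $g(t)=t^{L-1}e^{-t}/(L-1)!$. Let $G$ be the least duration of the other routes of the block, minus the duration of our branch of the tree. Then $G$ is independent of $Z$, and the event in (4) is $Z\le G+s$. By symmetry between the routes, $\Pr(Z\le G)=1/m_i$.

Put $t^*=(\sqrt L-2\sqrt H)^2$. Since $t^*+s\le(\sqrt L-\sqrt H)^2$, Lemma 2 gives
$$\Pr(Z\le t^*+s)\le e^{-H}\le1/m_i .$$
For $t\ge t^*$, using $L\ge1024H$, we have
$$\frac{g(t+s)}{g(t)}\le\exp\big(s(L/t^*-1)\big)\le\exp\left(5s\sqrt{H/L}\right).$$
Conditioning on $G$ and shifting the integral by $s$, we obtain
$$\Pr(t^*+s<Z\le G+s)\le\exp\left(5s\sqrt{H/L}\right)\Pr(Z\le G).$$
Adding the two probabilities proves (4).

Since $\sum_i s_i\sqrt{H/L_i}\le2$, condition (3) has probability at most $2^re^{10}/N$. At most $|S|$ access strings are prefixes of strings of $S$. By Lemma 4 with $S'=\emptyset$, the probability of success is at most $1/n+|S|\,2^re^{10}/N$. The result follows from (2). •

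## 4) Orders biased by the data

We now let the data influence the draws. For instance, any measure of evidence with values in $[0,1]$ defines an order of bias $\theta$: give each pair the weight $1+(\theta-1)\cdot\text{evidence}$. For $\theta>1$ we write $c=\theta/(\theta-1)$.

A prescribed path now only divides the remaining time by about $c$. Repeating the proof of Theorem 1 would give the exponent $\log_c n$. We halve it by taking the intermediate states from small sets.

**Theorem 2** Let $\theta>1$. Every target with at most $n$ states has a set of size $n^{(1/2+o(1))\log_c n}$ that is $(1-1/n)$-characteristic for every random order of bias $\theta$.

**Proof** Fix $\beta$ with $1<\beta<c$, so that $\theta(1-1/\beta)<1$. Choose $\eta>0$ small enough that
$$1-2\eta>1/\beta\qquad\text{and}\qquad\kappa:=\theta\left(1-\frac{1-2\eta}\beta\right)<1 .$$
Then choose a constant $K\ge1$ such that, for all $t\ge K\ell$,
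$$\eta t\ge\ell\qquad\text{and}\qquad\left(\sqrt{\kappa t+\theta\ell}+5\sqrt\ell\right)^2\le t. \tag{5}$$
Let $t_i=n\ell\beta^{-i}$, and let $r$ be the largest index with $t_{r+1}\ge K\ell$. Thus $r\le\log_\beta n$ and $t_r<\beta^2K\ell$.

*The set.* For $1\le i\le r$, form $V_i$ by drawing $\lceil2\ell\beta^i/\eta\rceil$ states uniformly and independently. Suppose $\omega$ is typical and $\eta t_i\le T_\omega(p,p')<\infty$. By (ii), a shortest path from $p$ to $p'$ has at least $\eta t_i/\ell$ states, so $V_i$ misses it with probability at most $e^{-2\ell}$.

Now $rn^2e^{-2\ell}\le1/(2n)$. By averaging, we can fix the sets $V_i$ so that, with probability at least $1-1/n$, $\omega$ is typical and also satisfies:

- (iv) if $\eta t_i\le T_\omega(p,p')<\infty$, then some state of $V_i$ lies on an $\omega$-shortest path from $p$ to $p'$.

Let $U$ consist of all well-defined strings
$$\pi(v_0,v_1)\cdots\pi(v_{r-1},v_r)\,\pi(v_r,z)\,y$$
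with $v_0=q_0$, $v_i\in V_i\cup\{q_0\}$, $z\in Q$ and $|y|\le(6k\theta\beta^2K+1)\ell$. The size of $CS(U)$ is at most
$$n^{O(1)}\,O(\ell)^r\,\beta^{r(r+1)/2}\le n^{(1/2+o(1))\log_\beta n}.$$
As $\beta$ can be arbitrarily close to $c$, this gives the stated bound. By Lemma 1, it remains to show that $U$ covers the run whenever $\omega$ satisfies (i)–(iv) and $\sigma$ satisfies (1).

*The intermediate states.* Fix a state $q$ and a $\sigma$-shortest path $\gamma$ from $q_0$ to $q$. For $p$ on $\gamma$, put $R(p)=T_\sigma(p,q)$, the time between the creations of $p$ and $q$. By (ii), $R(q_0)\le t_0$, and $R$ drops by at most $\ell$ along each edge. If $p$ precedes $p'$ on $\gamma$, then (1) gives
$$R(p)-R(p')\le T_\omega(p,p')\le\theta\,\big(R(p)-R(p')\big). \tag{6}$$

Call an index $i\le r$ *active* if $R(q_0)>t_i$. For inactive $i$, set $p_i=p'_i=v_i=q_0$. For active $i$, let $p_i$ be the first state of $\gamma$ with $R\le t_i$, and let $p'_i$ be the first with $R\le(1-2\eta)t_i$. In this case
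$$R(p_i)>t_i-\ell,\qquad R(p'_i)>(1-2\eta)t_i-\ell,\qquad T_\omega(p_i,p'_i)\ge2\eta t_i-\ell\ge\eta t_i .$$
So (iv) provides a state $v_i\in V_i$ on an $\omega$-shortest path from $p_i$ to $p'_i$.

The states $p_0,p'_0,p_1,p'_1,\dots$ occur in this order on $\gamma$. Take $z=p'_r$, and let $y$ label the rest of $\gamma$. This part has $\omega$-duration at most $\theta t_r$, so by (iii) $y$ is short enough. It is built when $q$ is created.

*The prescribed paths.* Let $i<r$. If $i+1$ is inactive, then $\pi(v_i,v_{i+1})$ is empty. Otherwise put $t=R(p_i)$. Whether or not $i$ is active, we have $K\ell\le t_{i+1}\le t\le t_i$. By the choice of $v_i$ and $v_{i+1}$, and by (6),
$$\begin{aligned}T_\omega(p_i,v_i)+T_\omega(v_i,v_{i+1})&\le T_\omega(p_i,p'_i)+T_\omega(p'_i,p_{i+1})+T_\omega(p_{i+1},p'_{i+1})\\&\le\theta\,\big(t-R(p'_{i+1})\big)\\&\le\kappa t+\theta\ell .\end{aligned}$$
The state $v_i$ is created at most $T_\omega(p_i,v_i)$ after $p_i$. By Lemma 3 and (5), the path $\pi(v_i,v_{i+1})$ is therefore built at most
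$$T_\omega(p_i,v_i)+\left(\sqrt{T_\omega(v_i,v_{i+1})}+5\sqrt\ell\right)^2\le\left(\sqrt{\kappa t+\theta\ell}+5\sqrt\ell\right)^2\le t$$
after the creation of $p_i$. That is, it is built by the creation of $q$.

Finally, $\pi(v_r,z)$ is empty if $r$ is inactive. Otherwise $t=R(p_r)$ lies between $K\ell$ and $t_r$, and
$$T_\omega(p_r,v_r)+T_\omega(v_r,z)\le\theta\,\big(t-R(p'_r)\big)\le\kappa t+\theta\ell .$$
The same calculation applies. •

This bound is attained by a simple rule, related to the counting heuristic of [HOV96]. For each open pair $\langle q,x\rangle$, count the sample strings whose position has the form $(q,xw)$. The order $\psi_\theta$ gives weight $\theta$ to the pairs of maximal count and weight 1 to the others. It draws a pair with probability proportional to its weight.

**Proposition 2** Let $\theta>1$. For every large $n$ there is a target with at most $n$ states for which every $(2/n)$-characteristic set for $\psi_\theta$ has at least $n^{(1/2-o(1))\log_c n}$ strings.

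**Proof** Fix $\beta>c$, so that $\beta/(\beta-1)<\theta$. Let $H=\lceil\log n\rceil$, and let $r$ be the largest integer with $H^4\beta^r\le n$. Put $L_i=\lceil H^2\beta^i\rceil$, and let $m_i$ be the largest power of two with $4rm_iL_i\le n$. For large $n$ we have $m_i\ge2$. The race automaton with these parameters has at most $n$ states, and
$$N\ge\prod_{i=1}^r\frac n{16rH^2\beta^i}=n^{(1/2-o(1))\log_\beta n}.$$
As $\beta$ can be arbitrarily close to $c$, it suffices to rule out sets $CS$ with $|CS|<N$.

For such a set, some access string $u$ is not a prefix of any string of $CS$. Add the negative strings
$$S'=\{ub^j:1\le j\le|CS|+1\}.$$
Consider the ideal run on $CS\cup S'$, using the weights as rates. Until the path of $u$ is complete, its first unbuilt edge has count greater than $|CS|$, and every other open pair has count at most $|CS|$. That edge thus has rate $\theta$, and all the others have rate 1.

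Apply Lemma 2 with $y=3H$ to every lane and every route. With probability at least $1-1/n$, all lanes and routes of block $i$ have $\omega$-duration $(1+o(1))H^2\beta^i$, uniformly in $i$. Assume this event, and let $X_i$ be the $\omega$-duration of the route of $u$ in block $i$. Then
$$\frac1\theta\sum_{j\le i}X_j\le(1+o(1))\,\frac{\beta}{\theta(\beta-1)}\,H^2\beta^i . \tag{7}$$
For large $n$, this is less than the $\omega$-duration of every lane of block $i$.

We claim that each $z_i$ is created at the moment when the prefix of $u$ leading to it is completed. This holds for $z_r$. If it holds for $z_i$, the route of $u$ in block $i$ is then built at rate $\theta$ and takes time $X_i/\theta$. The other lanes of the block advance at rate 1, so by (7) none of them finishes first. The claim therefore holds for $z_{i-1}$.

Consequently, $z_0$ is created $\theta^{-1}\sum_{j\le i}X_j$ after $z_i$. By (7) again, no other lane of any block is complete at that time. So $u$ is the only access string that is built when $z_0$ is created, and by Lemma 4 the algorithm fails. Its probability of success on $CS\cup S'$ is thus at most $1/n$. •

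**Remark.** Implementations based on the prefix tree acceptor draw only among the open pairs that some sample string uses. Our bounds on characteristic sets hold for them too. For the upper bounds, the proof of Lemma 1 shows that every open pair is used during a covered run. For the lower bounds, put into $S'$ all strings of length $n+1$ ending in $b$. Every open pair of the ideal run is then used, and Lemma 4 still applies. In Proposition 2, take enough strings $ub^j$ to outnumber these additional strings as well.

## 5) Conclusions

A random merging order needs neither the exponential set that serves all orders, nor only the polynomial set that serves one. Its exact cost is $n^{\log\log n}$, up to a polynomial factor. This cost is the same for every required probability of success between $2/n$ and $1-1/n$. Any fixed amount of data-dependence can raise the exponent to order $\log n$, but no higher, and the leading constant is determined by the bias.

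These results concern exact identification in the worst case, over a fixed alphabet. The additive constant in the exponent of Theorem 1 is of order $k\log k$, and we have not determined its true dependence on $k$. We also leave open the case of random orders that interleave the tests of different pairs.

## Bibliography

- [A16] Aldous D.J. (2016). Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.
- [ABP20] Addario-Berry L., Balle B. & Perarnau G. (2020). Diameter and stationary distribution of random $r$-out digraphs. *Electronic Journal of Combinatorics* **27**.
- [C78] Chow T.S. (1978). Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering* **4**, 178-187.
- [G78] Gold E.M. (1978). Complexity of automaton identification from given data. *Information and Control* **37**, 302-320.
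- [GLV12] García P., López D. & Vázquez de Parga M. (2012). Polynomial characteristic sets for DFA identification. *Theoretical Computer Science* **448**, 41-46.
- [GVLR10] García P., Vázquez de Parga M., López D. & Ruiz J. (2010). Learning automata teams. *Proceedings of ICGI 2010*. Lecture Notes in Artificial Intelligence **6339**, Springer.
- [HOV96] de la Higuera C., Oncina J. & Vidal E. (1996). Identification of DFA: data-dependent versus data-independent algorithms. *Proceedings of ICGI-96*. Lecture Notes in Artificial Intelligence **1147**, Springer.
- [K93] Kesten H. (1993). On the speed of convergence in first-passage percolation. *Annals of Applied Probability* **3**, 296-338.
- [LPP98] Lang K.J., Pearlmutter B.A. & Price R.A. (1998). Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm. *Proceedings of ICGI-98*. Lecture Notes in Artificial Intelligence **1433**, Springer.
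- [OG92] Oncina J. & García P. (1992). Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, World Scientific, 49-61.
- [R73] Richardson D. (1973). Random growth in a tessellation. *Proceedings of the Cambridge Philosophical Society* **74**, 515-528.
- [UY91] Ullman J.D. & Yannakakis M. (1991). High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing* **20**, 100-125.
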